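# Can a data-driven combination of linear smoothers beat block shrinkage?

Claude

*Autonomous unpublished manuscript*

The Efromovich–Pinsker estimator with $k$ blocks is a combination of $k$ fixed projections whose weights are computed from the data. I compare block shrinkage, in Gaussian white noise and under squared loss, with all combinations of $k$ linear operators. The weights may be arbitrary functions of the same data, provided that the combined operator has bounded norm. On every solid class that is invariant under permutations within each of $J$ resolution levels, and for every $k\ge 2J$, shrinkage of $k$ blocks is minimax among these estimators up to a constant factor. For Besov bodies with $p<2$ and $s>1/p-1/2$, the order of the minimax risk is found for every $k$, and the Efromovich–Pinsker estimator attains it with blocks chosen for the class. The rate has an elbow at $s=2/p-1$. Above the elbow the bound on the norm is unnecessary.

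*Keywords:* aggregation; Besov body; Efromovich–Pinsker estimator; minimax lower bound; spatial adaptation

## 1. Linear smoothers with data-driven weights

Suppose that a curve with spikes or jumps is to be recovered from white noise. No fixed linear estimator attains the minimax rate over the usual classes of such curves; see Nemirovskii *et al.* (1985) and Donoho and Johnstone (1998). Donoho and Johnstone (1995) extended this verdict to *adaptive* linear methods, in particular to the estimator of Efromovich and Pinsker (1984), abbreviated below as EP. Efromovich (2000) gave a counterexample: with a wavelet basis and suitable blocks, the EP estimator matches the block-threshold oracle of Hall *et al.* (1998).

Both sides of this discussion studied estimators of the form
$$
\hat\theta=\hat w_1A_1y+\dots+\hat w_kA_ky, \tag{1}
$$
where the $A_l$ are fixed linear operators and the weights $\hat w_l$ depend on the data $y$. Donoho and Johnstone used one weight per resolution level, while Efromovich used many. The counterexample therefore leaves two questions open. How many weights does spatial adaptation require? And are block projections a good way to spend them, or could other operators do better?

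The literature approaches these questions from three directions.

- The risk of fixed linear estimators is described by the quadratic hull theorem of Donoho *et al.* (1990). Lower bounds for fixed linear methods have since been obtained for graph smoothers (Sadhanala *et al.* 2016) and Gaussian priors (Giordano *et al.* 2022; Agapiou and Wang 2024). They do not apply once the weights depend on the data.
- Precise upper bounds are available for block and empirical Bayes rules; see Cai (1999), Zhang (2005) and Cai and Zhou (2009). The number of weights is not restricted there.
- Aggregation theory shows how to compete with the best of several given smoothers; see Dalalyan and Salmon (2012) and Bellec (2018). It does not determine how good the smoothers can be.

This paper answers both questions, up to constant factors, when the combined operator in (1) has bounded norm. Theorem 1 shows that on classes with levelwise symmetry nothing beats blocks, as soon as there are two weights per level. Theorem 2 gives the rate over Besov bodies with $p<2$ for every $k$. Theorem 3 removes the bound on the norm when $s>2/p-1$.

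The difficulty is that the weights see the noise. They can cancel $k$ of its directions, and the risk to be bounded from below may be much smaller than the noise energy in $k$ directions. Section 3 contains two lemmas that overcome this.

## 2. Minimax risk with $k$ weights

In a wavelet basis the filtering model becomes $y_i=\theta_i+\varepsilon z_i$, where $\theta\in\ell_2$, $\varepsilon=\sigma n^{-1/2}$, and the $z_i$ are independent standard normal. The indices are divided into levels $\Lambda_j$, $j\ge0$, with $|\Lambda_j|=2^j$. The single father coefficient is omitted. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

A *$k$-weight estimator* is $A(\hat w)y$, where $A(w)=\sum_{l\le k}w_lA_l$, the $A_l$ are fixed bounded operators on $\ell_2$, and $\hat w\in\mathbb R^k$ is any measurable function of $y$. The operators need not be diagonal, symmetric or commuting. Both they and $\hat w$ may depend on $\varepsilon$ and on the class of signals. In *block shrinkage* the $A_l$ are projections onto disjoint sets of coordinates and $0\le\hat w_l\le1$.

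Fix $B\ge1$. Let $R_k(\Theta)$ be the infimum of $\sup_{\theta\in\Theta}\mathrm E\|\hat\theta-\theta\|^2$ over $k$-weight estimators such that
$$
\|A(\hat w)\|\le B\quad\text{almost surely}. \tag{2}
$$
Block shrinkage and convex combinations of contractions satisfy (2) with $B=1$. Let $R(\Theta)$ be the minimax risk over all estimators.

Call $\Theta$ *symmetric* if it is invariant under permutations within each level and is solid, that is, it contains $\theta'$ whenever $|\theta_i'|\le|\theta_i|$ for all $i$ and some $\theta\in\Theta$. The hyperrectangle bound of Donoho *et al.* (1990) gives, for such a class,
$$
\sup_{\theta\in\Theta}\sum_i\min(\theta_i^2,\varepsilon^2)\le CR(\Theta). \tag{3}
$$
Here and below $c$ and $C$ are positive constants that may change from line to line.

Define
$$
\Phi_j(\theta,\kappa)=\min\Big\{\varepsilon^22^j,\ \sum_{i\in\Lambda_j}\min\Big(\theta_i^2,\frac{\varepsilon^22^j}{1+\kappa}\Big)\Big\},
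$$
$$
W_k(\Theta)=\inf_{\kappa_j\ge0,\ \sum\kappa_j\le k}\ \sup_{\theta\in\Theta}\ \sum_j\Phi_j(\theta,\kappa_j).
$$
Think of level $j$ as cut into $1+\kappa_j$ equal blocks. A coefficient is then either lost, or recovered at the price of the noise in one block.

**Theorem 1.** *Let $\Theta$ be symmetric.*

(i) *For every $k\ge1$, $R_k(\Theta)\ge c\{R(\Theta)+W_k(\Theta)\}$, where $c$ depends only on $B$.*

(ii) *If $\Theta$ is supported on $J$ levels and $k\ge2J$, then some block shrinkage estimator with at most $k$ blocks has maximal risk at most $C\{R(\Theta)+W_k(\Theta)\}$, where $C$ is absolute.*

By scaling, all proofs take $\varepsilon=1$. Part (i) is proved in Section 4.

*Proof of* (ii). Take nearly optimal $\kappa_j$, and cut each of the $J$ levels into $\min(2^j,1+\lfloor\kappa_j/2\rfloor)$ blocks of nearly equal length. There are at most $J+k/2\le k$ blocks. Those of level $j$ have length at most $\max\{1,6\cdot2^j/(1+\kappa_j)\}$.

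Let the oracle weights $w^*$ keep a block $T$ if $\|\theta_T\|^2>|T|$ and discard it otherwise. Their risk is
$$
\sum_T\min(\|\theta_T\|^2,|T|)\le6\sum_j\Phi_j(\theta,\kappa_j)+\sum_i\min(\theta_i^2,1).
$$
Let $\tilde\theta$ be a nearly minimax estimator, and let $\hat w$ minimize $\|A(w)y-\tilde\theta\|$ over weights in $[0,1]$. Then
$$
\|A(\hat w)y-\theta\|\le\|A(w^*)y-\theta\|+2\|\tilde\theta-\theta\|,
$$
and (3) completes the proof. ∎

## 3. What the weights can learn from the noise

For a matrix $A$, put
$$
\tau_r(A)=\min_{\operatorname{rank}L\le r}\|A-L\|_F^2 .
$$
This is the sum of the squared singular values after the $r$ largest. A fixed matrix passes noise of mean energy $\|A\|_F^2$. The first lemma says that fitting $r$ weights to the noise gains little more than deleting $2r$ singular values. Its proof combines the area formula with Bézout's theorem, a device familiar from tame geometry (Yomdin and Comte 2004).

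**Lemma 1.** *Let $A(w)$ be an $N\times N'$ matrix that is affine in $w\in\mathbb R^{k'}$, and let $r\ge\max(k',1)$ be an integer. Let $u\in\mathbb R^N$, and let $\Omega$ be a strictly convex quadratic polynomial. Let $w(x)$ minimize $\|A(w)x-u\|^2+\Omega(w)$, and put $f(x)=A(w(x))x$. If $x$ is standard normal, then for all $\rho,t>0$,*
$$
P\{\|f(x)\|\le\rho,\ \tau_{2r}(A(w(x)))\ge t^2\rho^2\}\le(C_0/t)^r, \tag{4}
$$
*where $C_0$ is absolute.*

*Proof.* Let $M(x)$ be the $N\times k'$ derivative of $A(w)x$ in $w$. The normal equations
$$
2M(x)^{\mathsf T}(A(w)x-u)+\nabla\Omega(w)=0 \tag{5}
$$
have degree at most three in $(w,x)$, and their derivative in $w$ is invertible. Hence $w(x)$ is smooth. The Jacobian of $f$ is $K(x)=A(w(x))+M(x)w'(x)$, so that $\tau_r(K(x))\ge\tau_{2r}(A(w(x)))$.

Let $\Gamma$ and $\Xi$ be independent standard Gaussian matrices of sizes $r\times N$ and $N'\times(r+1)$. Consider the map $\eta\mapsto\Gamma f(\Xi\eta)$ from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$. A regular preimage of a point $b$ gives a nondegenerate solution $(\eta,w)$ of the system consisting of $\|\eta\|^2=1$, $\Gamma A(w)\Xi\eta=b$, and (5) with $x=\Xi\eta$. By Bézout's theorem there are at most $2\cdot2^r3^{k'}\le2\cdot6^r$ such solutions.

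Apply the area formula over $\|b\|\le2\sqrt r\rho$ and take expectations. For fixed $\eta$, the vector $\Xi\eta$ and the restriction of $\Xi$ to $\eta^\perp$ are independent and standard Gaussian. Also, the area of the sphere exceeds the volume of the unit ball of $\mathbb R^r$. Therefore
$$
\mathrm E\big[\,|\det(\Gamma K(x)\Xi')|\ 1\{\|\Gamma f(x)\|\le2\sqrt r\rho\}\big]\le2\cdot6^r(2\sqrt r\rho)^r, \tag{6}
$$
where $\Xi'$ is an $N'\times r$ standard Gaussian matrix independent of $(x,\Gamma)$.

Fix $x$ in the event in (4). Orthogonalizing the columns $K\xi_1,\dots,K\xi_r$ of $K\Xi'$ shows that the squared determinant is distributed as
$$
\prod_{i=1}^r\|P_iK\xi_i\|^2\ \prod_{i=1}^r\chi_i^2 .
$$
Here $P_i$ projects away from the first $i-1$ columns, and the $\chi^2_i$ are chi-squared variables with $i$ degrees of freedom, independent of each other and of $\Xi'$. Given the earlier columns, the $i$th factor of the first product has mean $\|P_iK\|_F^2\ge\tau_r(K)\ge t^2\rho^2$.

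By Jensen's inequality, a nonzero positive semidefinite quadratic form $X$ in standard normal variables satisfies $\mathrm EX^{-1/4}\le\mathrm E|z_1|^{-1/2}\,(\mathrm EX)^{-1/4}$. Apply this successively to the $2r$ factors, and use Markov's inequality and $r!\ge(r/e)^r$. It follows that the absolute determinant is at least $(c\sqrt r\,t\rho)^r$ with probability at least $1/2$.

The indicator in (6) equals one with probability at least $3/4$. So the left side of (6) is at least $\frac14(c\sqrt r\,t\rho)^r$ times the probability in (4). ∎

The second lemma treats the whole family at once. After about $k$ directions are damped on each side, a basis that is normalized on the *observed* noise has bounded Frobenius norms on average. This is an approximate counterpart of the structure theory for matrix spaces of bounded rank (Flanders 1962).

**Lemma 2.** *Let $w\mapsto A(w)$ be an injective linear map from $\mathbb R^{k'}$, $k'\le k$, to the $N\times N'$ matrices, $N'\ge N$. Let $A^\circ(w)$ consist of the first $N$ columns. For standard normal $x$, define the matrix $G=G(x)$ by*
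$$
w^{\mathsf T}Gw=\|A(w)x\|^2+N^{-1}\|A(w)\|_F^2,
$$
*and put $D_l=A^\circ(G^{-1/2}e_l)$, where $e_l$ is the $l$th coordinate vector. There are Hermitian matrices $0\le U,V\le I$, depending on $x$ and on an auxiliary randomization, such that*
$$
\mathrm E\Big\{\operatorname{tr}(I-U^2)+\operatorname{tr}(I-V^2)+\sum_l\|UD_lV\|_F^2\Big\}\le Ck, \tag{7}
$$
*where $C$ is absolute.*

*Proof.* Write $G=M^{\mathsf T}M+G_0$, where $Mw=A(w)x$. Take further independent standard normal vectors $u,u'$, and let $w$ minimize $\|Mw-u\|^2+\|G_0^{1/2}w-u'\|^2$. Given $x$, this $w$ is $N(0,G^{-1})$. The covariance of $Mw$ has trace at most $k$, so $\mathrm E\|Mw\|^8\le105k^4$.

Apply Lemma 1 conditionally on $(u,u')$, with $r=8k$ and $\rho^2=kt^2$. For $t\ge C_0$,
$$
P\{\tau_{16k}(A(w))\ge kt^4\}\le105t^{-8}+(C_0/t)^8 .
$$
Hence $\mathrm E\,\tau_{16k}(A^\circ(w))\le\mathrm E\,\tau_{16k}(A(w))\le Ck$.

Now let $\zeta_l$ be independent standard *complex* normal variables, and put
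$$
X=\sum_l\zeta_lD_l,\qquad U=(I+XX^*)^{-1/2},\qquad V=(I+X^*X)^{-1/2}.
$$
The real and imaginary parts of $X$ are each distributed as $A^\circ(w)/\sqrt2$. Therefore
$$
\mathrm E\operatorname{tr}(I-U^2)=\mathrm E\operatorname{tr}(I-V^2)\le32k+\mathrm E\,\tau_{32k}(X)\le Ck .
$$
Finally, $\operatorname{tr}(I-V^2)=\sum_l\bar\zeta_l\operatorname{tr}(D_l^*XV^2)$, and
$$
\frac{\partial}{\partial\zeta_l}(XV^2)=(I-XV^2X^*)D_lV^2=U^2D_lV^2 .
$$
Gaussian integration by parts, $\mathrm E\,\bar\zeta_l g=\mathrm E\,\partial g/\partial\zeta_l$, now yields
$$
\mathrm E\sum_l\|UD_lV\|_F^2=\mathrm E\operatorname{tr}(I-V^2),
$$
which proves (7). ∎

## 4. Optimality of block shrinkage

This section proves Theorem 1(i). Fix a $k$-weight estimator satisfying (2), and let $\mathcal R$ be its maximal risk. The plan is to read off from its operators how many weights it spends on each level.

**Step 1. The allocation.** Fix $J$. Consider only signals supported on the $N$ coordinates of the levels $j<J$, and count only the loss on these coordinates.

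The corresponding rows of $A_1,\dots,A_k$, together with the $N$ coordinate vectors, span a finite-dimensional space. In an orthonormal basis of this space that starts with the coordinate vectors, the retained coordinates of the estimator are
$$
A^\circ(w)\theta+A(w)x, \tag{8}
$$
evaluated at $w=\hat w$. From now on $A(w)$ denotes this $N\times N'$ restriction, and $x$ is standard normal. Restriction does not increase the operator norm. After discarding redundant weights, we may assume that $w\mapsto A(w)$ is injective.

Let $\Pi$ project onto $\{A(w)x:w\in\mathbb R^{k'}\}$. With the notation of Lemma 2, define
$$
\kappa_j=\mathrm E\sum_{i\in\Lambda_j}\Big\{\Pi_{ii}+(I-U^2)_{ii}+(I-V^2)_{ii}+\sum_l\|e_i^{\mathsf T}UD_lV\|^2\Big\}.
$$
Then $\sum_j\kappa_j\le Ck$, and the $\kappa_j$ do not depend on the signal.

**Step 2. The prior.** Let $\delta\le1/2$ be a small constant, to be chosen depending only on $B$. Fix $\vartheta\in\Theta$. On the levels $j<J$ with $2^j\ge k/\delta$, put
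$$
\theta_i^\circ=c_j\min\{|\vartheta_i|,\ (2^j/(1+\kappa_j))^{1/2}\}.
$$
Choose $0\le c_j\le\sqrt\delta$ so that the energy of the level is $v_j=\delta\Phi_j(\vartheta,\kappa_j)$. On the other levels put $\theta^\circ=0$ and $v_j=0$. Let $v=\sum_jv_j$. We shall prove that
$$
v\le C\mathcal R. \tag{9}
$$
For $v<1$ this follows from (3), so assume $v\ge1$.

Obtain $\theta$ from $\theta^\circ$ by independent uniform permutations of the levels and independent random signs, all independent of $(x,U,V)$. Then $\theta\in\Theta$ and $\|\theta\|^2=v$. The matrix $\Delta=\mathrm E\,\theta\theta^{\mathsf T}$ is diagonal, with entries $\Delta_j=v_j2^{-j}$ on level $j$. By construction,
$$
\Delta_j\le\delta,\qquad k\Delta_j\le\delta v_j,\qquad \kappa_j\Delta_j\max_{i\in\Lambda_j}(\theta_i^\circ)^2\le\delta v_j. \tag{10}
$$

Call $w$ *successful* if $\|A(w)\|\le B$ and (8) is within $\sqrt v/2$ of $\theta$. For a successful $w$, suppressing it in the notation,
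$$
\|Ax\|^2\le9B^2v,\qquad w^{\mathsf T}Gw\le10B^2v,\qquad\langle A^\circ\theta+Ax,\theta\rangle\ge v/2. \tag{11}
$$

**Step 3. A successful operator has a large trace.** Put $\Psi=\theta\theta^{\mathsf T}-\Delta$. The inner product in (11) equals
$$
\operatorname{tr}(A^\circ\Delta)+\langle Ax,\Pi\theta\rangle+\operatorname{tr}\big[\{(I-U)A^\circ+UA^\circ(I-V)\}\Psi\big]+\sum_l(G^{1/2}w)_l\operatorname{tr}(UD_lV\Psi).
$$
By (11) and the Cauchy–Schwarz inequality, the last three terms have total modulus at most $CB\sqrt{vS}$, where
$$
S=\|\Pi\theta\|^2+\sum_{Y\in\{U,V\}}\big\{\|(I-Y)\theta\|^2+\|(I-Y)\Delta^{1/2}\|_F^2\big\}+\sum_l|\operatorname{tr}(UD_lV\Psi)|^2 .
$$
Note that $S$ does not involve $w$. Since $(I-Y)^2\le I-Y^2$, all terms of $S$ except the last sum have total expectation at most $2\sum_j\kappa_j\Delta_j$.

For the last sum, recall Hoeffding's (1951) formula. For a uniform permutation $\pi$ of $m$ objects, the variance of $\sum_id_ib_{\pi(i)}$ is $(m-1)^{-1}\sum|d_i-\bar d|^2\sum(b_i-\bar b)^2$, where the bars denote averages. Use it for the diagonal entries, and use the random signs for the off-diagonal ones. For a fixed matrix $Y$ this gives
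$$
\mathrm E|\operatorname{tr}(Y\Psi)|^2\le\sum_j\Delta_j\Big\{2\max_{i\in\Lambda_j}(\theta^\circ_i)^2+4\delta\Big\}\sum_{i\in\Lambda_j}\|e_i^{\mathsf T}Y\|^2 .
$$
Together with (10) and $\kappa_j\le Ck$, these bounds give $\mathrm ES\le C\delta v$. Hence, if $B^2\delta$ is small enough, with probability at least $3/4$ every successful $w$ satisfies $\operatorname{tr}(A^\circ\Delta)\ge v/4$.

**Step 4. A large trace lets the noise through.** We show that the event
$$
\{\text{some }w\text{ has }\|A(w)\|\le B,\ \|A(w)x\|^2\le9B^2v,\ \operatorname{tr}(A^\circ(w)\Delta)\ge v/4\} \tag{12}
$$
has probability at most $1/4$. By shrinking $w$, the last inequality may be replaced by an equality. That equality defines a hyperplane, unless the event is empty.

Let $w(x)$ minimize, on this hyperplane,
$$
\|A(w)x\|^2+\|\Delta^{1/2}A(w)\|_F^2+N^{-1}\|A(w)\|_F^2 .
$$
On (12) the minimum is at most $11B^2v$. Let $A^\circ=A^\circ(w(x))$, and let $P_0$ project onto its $2k$ leading right singular vectors. By (10), $\|\Delta\|_F^2\le\delta v$ and $\|P_0\Delta^{1/2}\|_F^2\le2\delta v$. Thus
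$$
v/4=\operatorname{tr}\{\Delta A^\circ(I-P_0)\}+\operatorname{tr}(\Delta^{1/2}A^\circ P_0\Delta^{1/2})\le\{\delta v\,\tau_{2k}(A^\circ)\}^{1/2}+(22\delta)^{1/2}Bv .
$$
For small $B^2\delta$ this forces $\tau_{2k}(A(w(x)))\ge v/(64\delta)$. Apply Lemma 1 with $r=k$, $\rho^2=11B^2v$ and $t^2=1/(704B^2\delta)$. It bounds the probability of (12) by $1/4$ once $B^2\delta$ is small enough.

**Step 5. Completion.** By Steps 3 and 4, with probability at least $1/2$ no $w$ is successful. Hence $\mathcal R\ge v/8$, which proves (9).

On the levels with $2^j<k/\delta$, redefine $\kappa_j=2^j$. This adds at most $2k/\delta$ to $\sum\kappa_j$, and by (3) these levels contribute at most $CR(\Theta)\le C\mathcal R$. We have obtained
$$
\sum_{j<J}\kappa_j\le C_Bk,\qquad\sup_{\vartheta\in\Theta}\sum_{j<J}\Phi_j(\vartheta,\kappa_j)\le C_B\mathcal R,
$$
where $C_B\ge1$ depends only on $B$.

Let $J\to\infty$ along a subsequence on which every $\kappa_j$ converges. Both inequalities then hold for the infinite sums. Dividing the $\kappa_j$ by $C_B$ multiplies each $\Phi_j$ by at most $C_B$. Hence $W_k(\Theta)\le C_B^2\mathcal R$. Since also $R(\Theta)\le\mathcal R$, Theorem 1 is proved. ∎

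## 5. The Efromovich–Pinsker estimator over Besov bodies

Let $0<p<2$ and $0<q\le\infty$. Put
$$
\gamma=2/p-1,\qquad a=s-\gamma/2,\qquad\nu=\frac{(1-p/q)_+}{1-p/2},
$$
and assume $a>0$. The Besov body $\Theta^s_{p,q}(Q)$ consists of all $\theta$ for which the sequence $(2^{ja}\|\theta_{\Lambda_j}\|_p)_{j\ge0}$ has $\ell_q$ norm at most $Q$. It is symmetric.

On a block $T$, the EP estimator with threshold level 3 is
$$
\hat\theta_T=\Big(1-\frac{|T|\varepsilon^2}{\|y_T\|^2}\Big)\,1\{\|y_T\|^2>4|T|\varepsilon^2\}\,y_T . \tag{13}
$$
Coordinates outside all blocks are estimated by zero.

**Theorem 2.** *Let $0<p<2$, $0<q\le\infty$ and $s>1/p-1/2$. For all $k\ge1$ and $0<\varepsilon\le Q$,*
$$
R_k(\Theta^s_{p,q}(Q))\asymp(Q^2\varepsilon^{4s})^{1/(2s+1)}+(Q^2\varepsilon^{4a}H_k^{-\gamma})^{1/(2a+1)}, \tag{14}
$$
*where*
$$
H_k=\begin{cases}k,&s>\gamma,\\ k(\log ek)^{-1-\nu},&s=\gamma,\\ k^{2a/\gamma},&s<\gamma.\end{cases}
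$$
*The constants depend only on $s,p,q,B$. The EP estimator* (13) *attains this order with at most $k$ blocks, chosen according to $s,p,q,Q,\varepsilon$ and $k$.*

The first term in (14) is the unrestricted minimax rate. At $k=1$ the second term is the linear minimax rate.

*Proof.* Take $\varepsilon=1$ and write $H=H_k$. Denote the two terms in (14) by $Z_*\ge1$ and $Z$. Then
$$
Q^2=Z_*^{2a+1+\gamma}=Z^{2a+1}H^\gamma,
$$
so $Z\ge Z_*$ if and only if $Z\ge H$. On a level with $2^j=Zh$, the largest permitted $\ell_p$ radius $\rho_j$ satisfies
$$
\rho_j^2=ZH^\gamma h^{-2a}. \tag{15}
$$
Put $\omega=1-p/2=p\gamma/2$.

*Lower bound.* Apply (3) to a vector of ones on a level with $Z_*/2<2^j\le Z_*$. This gives $R\ge cZ_*$. By Theorem 1(i), it remains to show that $W_k\ge cZ$ when $Z\ge Z_*$.

Fix an allocation $(\kappa_j)$. If $1\le L\le2^j/(1+\kappa_j)$, then the $\ell_p$ ball of radius $\rho$ on level $j$ contains a vector with
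$$
\Phi_j\ge\tfrac12\min(2^j,\rho^2,\rho^pL^\omega). \tag{16}
$$
Indeed, if $\rho^2<L$, use one spike of height $\rho$. Otherwise use as many spikes of height $\sqrt L$ as the ball and the level allow.

If $s>\gamma$, take $2\le h<4$ and $L=Z/k$. If $s<\gamma$, or if $s=\gamma$ and $k$ is bounded, take $2k\le h<4k$ and $L=Z$. In each case (15) and (16) give $\Phi_j\ge cZ$.

Now let $s=\gamma$, so that $2a=\gamma$, and let $k$ be large. There are $m\asymp\log k$ levels with $k^{1/4}\le h\le k^{1/2}$. At least half of them have $\kappa_j\le2k/m$. On these levels take $L=Zhm/(3k)$, which is at least one because $Z\ge H$.

Use the radius $\rho=t\rho_j$, where $m^{-1/q}\le t\le1$. Then $2^j\ge Z$, $\rho^2\ge Z$, and
$$
\rho^pL^\omega=t^pZ\{Hm/(3k)\}^\omega\asymp t^pZm^{-(1-p/q)_+}.
$$
For $q\le p$, use one of these levels with $t=1$. For $q>p$, use all of them with $t=m^{-1/q}$. In both cases the signal belongs to the Besov body and $\sum_j\Phi_j\ge cZ$.

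*Upper bound.* The estimator (13) satisfies
$$
\mathrm E\|\hat\theta_T-\theta_T\|^2\le C\{\min(\|\theta_T\|^2,|T|)+|T|e^{-c|T|}\}. \tag{17}
$$
To see this, note that $\|\hat\theta_T-y_T\|\le2|T|^{1/2}$ always, which suffices if $\|\theta_T\|^2>|T|/4$. Otherwise $\hat\theta_T=0$ unless $\|z_T\|^2>9|T|/4$, and the chi-squared tail bound applies.

For bounded $k$, use one block containing the levels with $2^j<Z$ and discard the rest. By (15) and (17), the risk is at most $CZ$. Since $H_k$ changes by a bounded factor when $k$ does, for larger $k$ it is enough to use at most $Ck$ blocks. We may also assume $Z\ge Z_*$. Otherwise decrease $k$ to the nearest value for which this holds, and there $Z\asymp Z_*$.

Put $\beta=2a/\gamma$ and $m=\lceil\beta^{-1}\log_2\max(H,1)\rceil\le C\log ek$. Let $Z\le2^{j_0}<2Z$. Merge the levels below $j_0$ into one block, and discard the levels above $j_0+m$. By (15) and (17), both operations cost at most $CZ$.

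For $0\le i\le m$, divide level $j_0+i$ into blocks of nominal length $(Z/H)2^{\beta i}/u_i$, where
$$
u_i=\begin{cases}2^{\eta\min(i,m-i)}\quad\text{with }\eta=\tfrac12\min(\beta,|\beta-1|),&\beta\ne1,\\ \min\{(\log ek)^\nu,2^{i/2}\},&\beta=1.\end{cases}
$$
Round this length down to a power of two, and cap it at the size of the level. The total number of blocks is at most
$$
m+2+CH\sum_{i=0}^m2^{(1-\beta)i}u_i\le Ck .
$$
For $\beta<1$ the last inequality uses $H2^{(1-\beta)m}\le CH^{1/\beta}=Ck$. The other two cases are immediate.

The nominal lengths are at least $2^{\beta i/2}$, so the exponential terms in (17) sum to at most $CZ$. For the remaining terms, use $\min(\|\theta_T\|^2,|T|)\le\|\theta_T\|_p^p|T|^\omega$. Write the $\ell_p$ norm of level $j_0+i$ as $t_i\rho_{j_0+i}$, where $\|t\|_q\le1$. By (15), these terms sum to at most
$$
CZ\sum_{i=0}^mt_i^pu_i^{-\omega}\le CZ .
$$
For $\beta\ne1$ the sum is bounded by two geometric series. For $\beta=1$ use, in addition, $\sum_it_i^p\le(m+1)^{(1-p/q)_+}$. ∎

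Equating the two terms in (14) gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $Q$ and let $\varepsilon^2=1/n$. Among estimators satisfying* (2), *the number of weights that is necessary and sufficient for the minimax rate $n^{-2s/(2s+1)}$ has order*
$$
\begin{cases}n^{1/(2s+1)},&s>\gamma,\\ n^{1/(2s+1)}(\log n)^{1+\nu},&s=\gamma,\\ n^{\gamma/\{2a(2s+1)\}},&s<\gamma.\end{cases}
$$

Above the elbow, a hardest signal has about $k$ spikes. Below it, a hardest signal is a single spike, and the number of weights must exceed the effective dimension $n^{1/(2s+1)}$ by a power of $n$.

The bump algebra, $s=p=q=1$, lies exactly at the elbow. Its risk has order $n^{-2/3}+\{\log(ek)/(nk)\}^{1/2}$, so it needs $n^{1/3}\log n$ weights.

## 6. Weights without a bound on the norm

Least squares weights need not satisfy (2). The next result shows that above the elbow this freedom is of no help. That range includes all $1\le p<2$ with $s>1/p$.

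**Theorem 3.** *Under the assumptions of Theorem 2, every $k$-weight estimator, whether or not it satisfies* (2), *has maximal risk over $\Theta^s_{p,q}(Q)$ at least*
$$
c\{(Q^2\varepsilon^{4s})^{1/(2s+1)}+(Q^2\varepsilon^{4a}k^{-\gamma})^{1/(2a+1)}\},
$$
*where $c$ depends only on $s$ and $p$. In particular, for $s>2/p-1$, Theorem 2 holds without* (2).

The proof uses a double sample, as in Vapnik–Chervonenkis theory, and Warren's (1968) theorem in the following form (Goldberg and Jerrum 1995). If $m\ge d$, then $m$ polynomials of degree at most three in $d$ real variables take at most $(24em/d)^d$ sign vectors in $\{-1,0,1\}^m$.

*Proof.* Let $m$ and $N=2^j$ be powers of two with $C_1k\le m\le N$, where $C_1$ is a large absolute constant. Divide $\Lambda_j$ into $m$ equal groups, and independently pick a uniform index $S_i$ in the $i$th group. Let $E_S$ be the matrix with columns $e_{S_i}$. Put $\theta=(N/m)^{1/2}E_Sg$, where $g\in\mathbb R^m$ is standard normal.

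Restrict the estimator to this level, as in (8). Its error is obtained by applying the matrix
$$
F_S(w)=\big[\,A(w),\ (N/m)^{1/2}(A^\circ(w)-I)E_S\,\big]
$$
to the standard normal vector $(x,g)$. Put $\alpha=10^{-7}$, and call $S$ *exceptional* if $\tau_{2k}(F_S(w))\le\alpha N$ for some $w$. We first show that
$$
P(S\text{ is exceptional})\le1/10. \tag{18}
$$

Take an independent copy $S'$ of $S$ and an independent uniform $b\in\{0,1\}^m$. Let $S_i''=S_i$ if $b_i=1$, and $S_i''=S_i'$ otherwise. Then $S''$ is independent of $b$. Put $Y(w)=E_{S''}^{\mathsf T}A^\circ(w)E_{S''}$.

If $S$ is exceptional, there are $w$ and a projection $P_0$ of rank at most $2k$, both depending only on $S$, such that
$$
\|(I-P_0)A^\circ\|_F^2\le\alpha N,\qquad\|(I-P_0)(A^\circ-I)E_S\|_F^2\le\alpha m .
$$
We have $Y(w)-\operatorname{diag}(b)=E_{S''}^{\mathsf T}K$, where the $i$th column of $K$ is $(A^\circ-I)e_{S_i}$ if $b_i=1$, and $A^\circ e_{S_i'}$ otherwise. Given $S$, the mean of $\|(I-P_0)K\|_F^2$ is at most $2\alpha m$. So, with conditional probability at least $1/2$,
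$$
\tau_{2k}(Y(w)-\operatorname{diag}(b))\le4\alpha m\quad\text{for some }w. \tag{19}
$$
It is therefore enough to show that, for fixed $S''$, at most $1/20$ of all $b$ satisfy (19).

For such a $b$, write $Y(w)-\operatorname{diag}(b)=L+D$ with $\operatorname{rank}L\le2k$ and $\|D\|_F^2\le4\alpha m$. Let $P_1$ project onto the row space of $L$, and let $\Gamma$ be an $m\times(2k+1)$ standard Gaussian matrix. Choose a unit vector $u\in\ker(P_1\Gamma)$ as a function of $P_1\Gamma$. Then $\xi=\Gamma u$ is $N(0,I-P_1)$, and $L\xi=0$. Consequently the sign of
$$
\xi_i\{2(Y(w)\xi)_i-\xi_i\} \tag{20}
$$
equals $2b_i-1$ unless $|\xi_i|\le2|(D\xi)_i|$.

At most $4k$ of the $\xi_i$ have variance below $1/2$. Splitting at $|\xi_i|=1/100$, we find that the expected number of wrong signs is at most
$$
4k+m/50+16\cdot10^4\alpha m\le m/8 .
$$
Hence there is one matrix $\Gamma$ for which at least half of the $b$ satisfying (19) are recovered with at most $m/4$ errors.

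For this $\Gamma$, the expressions (20) are polynomials of degree at most three in the $d=3k+1$ variables $(w,u)$. Each of their sign vectors recovers at most a fraction $e^{-m/8}$ of all $b$ with at most $m/4$ errors. So the fraction of $b$ satisfying (19) is at most $2(24em/d)^de^{-m/8}$. This is below $1/20$ if $C_1$ is large, and (18) follows.

For a non-exceptional $S$, apply Lemma 1 to $F_S$ with $r=k$, $u=0$ and $\Omega(w)=\lambda\|w\|^2$, and let $\lambda\downarrow0$. For a small absolute $c$, with conditional probability at least $9/10$ the squared error is at least $cN$ for every $w$.

Also, $\|\theta\|_p^2\le m^\gamma\|\theta\|^2\le10m^\gamma N$ with probability at least $9/10$. On this event $\theta$ belongs to the Besov body if $10N^{2a+1}m^\gamma\le Q^2$. Under this condition the maximal risk is therefore at least $cN/2$.

Take the smallest permitted $m$ and the largest permitted $N$. Then $N\asymp Z$, where now $Z=(Q^2k^{-\gamma})^{1/(2a+1)}$. If no permitted $N\ge m$ exists, then $Z\le Ck$, which implies $Z\le CZ_*$. The bound $R\ge cZ_*$ covers this case and supplies the first term. ∎

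## 7. Conclusion

Whether an adaptive linear estimator can be spatially adaptive is decided by the number of its weights. Over Besov bodies with $p<2$ and $s>1/p-1/2$, no combination of $n^{o(1)}$ linear operators improves on the exponent of the linear rate. In that range the verdict of Donoho and Johnstone is correct, whatever the operators and however the weights are computed.

With polynomially many weights the exponent improves, in line with Efromovich's counterexample. Moreover, for each number of weights, the EP estimator with suitable blocks is within a constant factor of the best combination of bounded norm.

I have not determined sharp constants, nor whether one choice of $k$ blocks can serve all Besov bodies at once. It also remains open whether condition (2) can be dropped from Theorem 1, and from Theorem 2 when $s\le2/p-1$.
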